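\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Limits on the Observation Independence of Cone Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cone kernels of Giannakis yield diffusion operators whose leading term, in the limit of maximal anisotropy, is unaffected by a large class of changes of the observation map. We determine when the slow eigenvalues and eigenfunctions share this invariance. We treat the continuum operators of smooth volume-preserving flows on closed manifolds, with a dense orbit and no fixed points. For any two observation maps, we compute the optimal constant comparing the slow parts of their Green's functions, and give a necessary and sufficient condition for their resolvent kernels to agree on long time scales. Both results are expressed through scalar and matrix-valued invariant measures. In dimension at least three, the invariance of the leading term passes to these kernels if and only if the flow is Anosov. For the other flows in these dimensions there are changes of observation with a discrepancy bounded below on all time scales, and no other local choice of the transverse diffusion restores the invariance. If the anisotropy and the eigenvalues may be rescaled by constants, all observation maps agree exactly when the flow is uniquely ergodic and its matrix-valued invariant measure is unique up to scale. This holds for irrational flows on the 2-torus and for horocycle flows of compact hyperbolic surfaces. For a linear flow on the 3-torus, agreement fails already at the first eigenfunction.
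\end{abstract}

\section{Introduction}

Data from a dynamical system reflect the instrument that recorded them as well as the dynamics. Two sets of sensors give two embeddings of the same phase space, and hence two Riemannian metrics. Methods that extract features from Laplacian eigenfunctions \cite{BN,CL} will in general return different features in the two cases. If the features are to be read as properties of the system, one needs to know how much of this dependence can be removed.

Several constructions remove part of it. Singer and Coifman \cite{SC} use the local covariance of an underlying It\^o process, which deterministic data do not have. Berry and Sauer \cite{BS} construct conformally invariant kernels, and compensate for a general diffeomorphism when a correspondence between the two datasets is given. Kernels with infinitely many delays recover Koopman eigenfunctions \cite{G19,DG}. These are intrinsic, but they describe only the point spectrum of the system.

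The cone kernels of Giannakis \cite{G} favor displacements along the dynamical vector field $v$, to a degree set by a parameter $\zeta\in[0,1)$. Their diffusion operator $\Delta_\zeta$ is conformally invariant. As $\zeta\to1$, its leading term $(1-\zeta)^{-1}\bar\Delta$ depends on the observation map only through one volume form $\bar\nu$. An experiment in \cite{G} suggests more, since on the 2-torus the eigenfunctions respond only mildly to a strong deformation of the data. A finer analysis of the eigenfunctions is left open there.

The invariance of $\bar\Delta$ does not settle this question. The operator $\bar\Delta$ is not elliptic, and the eigenfunctions of $\Delta_\zeta$ can oscillate across the flow so rapidly that the formally smaller transverse term matters at leading order. The same singular limit occurs in two other subjects. In spectral geometry it is the adiabatic limit of a foliation. Kordyukov \cite{K99} proved a Weyl law in this limit for Riemannian foliations, and examined an extension to non-Riemannian examples in \cite{K10}. In the theory of strongly anisotropic diffusion, Bostan \cite{B} identified an effective diffusion tensor by averaging along the flow. This is the earlier result closest in spirit to ours. The theorems of \cite{K99} and \cite{B} assume an invariant transverse metric and an invariant positive definite matrix field, respectively, and chaotic flows typically have neither.

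Here we compare two observation maps directly, without looking for a limit operator. We assume that the flow is smooth and volume preserving, with a dense orbit and no fixed points. The role of the invariant metric is taken by the cone $\C$ of invariant positive semidefinite matrix-valued measures on the conormal bundle of the flow. Theorem~\ref{thmK} gives the exact factor by which a change of observation can distort the slow part of the Green's function. Theorem~\ref{thmS} shows that three families of averages form a complete set of invariants for the resolvent kernels on long time scales.

These two theorems show how far the invariance found in \cite{G} can be extended. In dimension at least three, observation maps with the same $\bar\nu$ always give asymptotically the same kernels if and only if the flow is Anosov (Theorem~\ref{thmAnosov}). For the remaining flows in these dimensions, every local rule for choosing the transverse diffusion has unbounded distortion (Theorem~\ref{thmLocal}). The robustness seen on the 2-torus has a different cause. There, a change of observation is asymptotically equivalent to a change of $\zeta$, and Theorem~\ref{thmRecal} characterizes the flows with this property. None of them is Anosov.

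The main analytic step is Lemma~\ref{lemFlux}. It rests on the fact that slow functions carry asymptotically no energy at transverse frequencies of order $(1-\zeta)^{-1/2}$, however the flow stretches. We prove this by combining semiclassical measures \cite{Ge,Z} with a Liouville argument modeled on those for subharmonic functions \cite{Ka}. We also use the one-dimensional corrector of homogenization theory \cite{JKO}, Kordyukov's operator-valued symbol \cite{K10}, and Selgrade's criterion for hyperbolicity \cite{Se}.

Section~\ref{secForm} formulates the problem, and section~\ref{secComp} states the comparison theorems. Section~\ref{secInv} derives the criteria for invariance, section~\ref{secEx} treats examples, and section~\ref{secConc} concludes. The analytic proofs are collected in the appendix.

\section{Formulation of the problem}\label{secForm}

The following assumptions hold throughout. The phase space $\M$ is a closed connected manifold of dimension $m\ge2$, and $v$ is a nowhere-vanishing vector field with flow $\Phi_t$. The flow has a dense orbit, and preserves a probability measure $\mu$ with positive density. All of these objects are $C^\infty$. Inner products and norms without subscripts are those of $L^2(\mu)$, with covectors measured in a fixed background metric. An \emph{observation map} is a smooth embedding $F$ of $\M$ in a Euclidean space, and $g$ denotes the metric it induces. Every smooth metric arises in this way \cite{N}.

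\subsection{The diffusion operator}

The continuum operator $\Delta_\zeta$ of \cite{G} is the nonnegative Laplace--Beltrami operator of
\[
h=\frac1{\|v\|_g^2}\left(g-\zeta\,\frac{v^*\otimes v^*}{\|v\|_g^2}\right),\qquad v^*=g(v,\cdot).
\]
We take this as its definition, and do not consider sampling errors. The volume of $h$ is a constant multiple of $\bar\nu=\vol_g/\|v\|_g^m$. Two observation maps are \emph{compatible} if they have the same $\bar\nu$. This is the class of transformations singled out in \cite{G}.

Put $\epsilon=1-\zeta\in(0,1]$. For a covector $\xi$,
\[
\epsilon\,h^{-1}(\xi,\xi)=\xi(v)^2+\epsilon\left(\|v\|_g^2\|\xi\|_g^2-\xi(v)^2\right).
\]
It is convenient to allow more general coefficients. A \emph{triple} $\T=(\rho,r,b)$ consists of smooth positive functions $\rho,r$ and a smooth positive semidefinite quadratic form $b$ on $T^*\M$ that is positive definite on the conormal bundle
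\[
N=\{\xi\in T^*\M:\xi(v)=0\}.
\]
We use the same letter for a quadratic form and its polarization. A triple defines an energy and self-adjoint operators $A,B$ on $L^2(\mu)$ by
\[
\E(u)=\int_\M\left(r^{-1}|vu|^2+\epsilon\,b(du)\right)d\mu=\langle Au,u\rangle,\qquad A=-v\,r^{-1}v+\epsilon B .
\]
We usually omit $\epsilon$ from the notation. Uniformly in $\epsilon\in(0,1]$,
\begin{equation}\label{eqComp}
\E(u)\asymp\|vu\|^2+\epsilon\|du\|^2 .
\end{equation}
The triple of an observation map is
\begin{equation}\label{eqTriple}
\rho=\frac1{\bar\nu(\M)}\frac{d\bar\nu}{d\mu},\qquad r=\frac1\rho,\qquad b(\xi)=\rho\left(\|v\|_g^2\|\xi\|_g^2-\xi(v)^2\right).
\end{equation}
With this choice, $L=\rho^{-1}A$ equals $(1-\zeta)\Delta_\zeta$.

\subsection{The slow spectrum}

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $L$, with real eigenfunctions $\phi_k$ orthonormal in $L^2(\rho\mu)$. Since $\|v\phi_k\|\le C\lambda_k^{1/2}$, small eigenvalues belong to features that evolve slowly. For each fixed $k$ we have $\lambda_k\to0$ as $\epsilon\to0$ (see Appendix~\ref{appPackets}). Statements about small eigenvalues therefore cover the leading eigenfunctions.

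We compare two objects built from the eigenfunctions. The first is the Green's form
\begin{equation}\label{eqGreen}
\G_\epsilon(f)=\langle A^{-1}f,f\rangle=\sum_{k\ge1}\frac{|\langle f,\phi_k\rangle|^2}{\lambda_k}=\sup_u\left\{2\re\langle f,u\rangle-\E(u)\right\},\qquad \int f\,d\mu=0 .
\end{equation}
Eigenvalues bounded away from zero contribute $O(\|f\|^2)$ to it. The second is the resolvent kernel at time scale $\tau>0$,
\[
S_{\epsilon,\tau}=(\rho+\tau^2A)^{-1}=\sum_{k\ge0}\frac{\langle\,\cdot\,,\phi_k\rangle\,\phi_k}{1+\tau^2\lambda_k}.
\]
This is the Gram kernel of the diffusion coordinates $(1+\tau^2\lambda_k)^{-1/2}\phi_k$, acting on $L^2(\mu)$. Objects attached to a second triple carry a tilde. We call two triples, or two observation maps, \emph{equivalent} if
\[
\lim_{\tau\to\infty}\ \sup_{0<\epsilon\le1}\|S_{\epsilon,\tau}-\tilde S_{\epsilon,\tau}\|=0 .
\]

\subsection{Matrix-valued invariant measures}

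The flow acts on covectors by $\hat\Phi_t\xi=\xi\circ(D\Phi_t)^{-1}$, and this action preserves $N$. Let $Y$ be its generator. We write $\mathcal P$ for the set of $\Phi_t$-invariant probability measures on $\M$, and $\sigma(\psi)$ for $\int\psi\,d\sigma$.

Let $\C$ be the cone of linear functionals $\Sigma$ on continuous quadratic forms $q$ on $N$ such that
\[
\Sigma(q)\ge0\quad\text{if }q\ge0,\qquad \Sigma(q\circ\hat\Phi_t)=\Sigma(q)\quad\text{for all }t .
\]
In a local frame of $N$, such a functional is a positive semidefinite matrix of measures $\Sigma_{ij}$, and $\Sigma(q)=\sum_{i,j}\int q^{ij}\,d\Sigma_{ij}$ for $q$ supported in the domain of the frame. Thus $\Sigma$ is an invariant transverse metric that is allowed to be degenerate and singular. If $\Sigma\ne0$, then $\Sigma(q)>0$ for every positive definite $q$. Forms on $T^*\M$ are restricted to $N$ before $\Sigma$ is applied.

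\section{Comparison of two observation maps}\label{secComp}

For two triples, define the \emph{distortion}
\begin{equation}\label{eqK}
K(\T,\tilde\T)=\max\left\{\sup_{\sigma\in\mathcal P}\frac{\sigma(r)}{\sigma(\tilde r)},\ \sup_{\Sigma\in\C\setminus\{0\}}\frac{\Sigma(\tilde b)}{\Sigma(b)}\right\}.
\end{equation}
The second entry is omitted if $\C=\{0\}$.

\begin{theorem}\label{thmK}
Let $K=K(\T,\tilde\T)$, and consider the inequality
\begin{equation}\label{eqGG}
\G_\epsilon(f)\le K_1\,\tilde\G_\epsilon(f)+C\|f\|^2\qquad\text{for all $f\in L^2(\mu)$ of mean zero.}
\end{equation}
\begin{enumerate}
\item[(i)] If $K_1>K$, there is $C$ such that \eqref{eqGG} holds for all $\epsilon\in(0,1]$.
\item[(ii)] If $0<K_1<K$, then for every $C$, \eqref{eqGG} fails for all sufficiently small $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmS}
Two triples are equivalent if and only if
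\begin{equation}\label{eqInv}
\sigma(\rho)=\sigma(\tilde\rho),\qquad\sigma(r)=\sigma(\tilde r),\qquad\Sigma(b)=\Sigma(\tilde b)\qquad\text{for all }\sigma\in\mathcal P,\ \Sigma\in\C .
\end{equation}
More precisely, the following statements hold.
\begin{enumerate}
\item[(i)] If \eqref{eqInv} holds, the triples are equivalent. For every $\delta>0$ there is also $\lambda_*>0$, independent of $\epsilon$ and $k$, such that $0<\lambda_k\le\lambda_*$ implies
\[
|\tilde\lambda_k/\lambda_k-1|\le\delta,\qquad
\operatorname{dist}\left(\phi_k,\ \operatorname{span}\{\tilde\phi_j:|\tilde\lambda_j/\lambda_k-1|\le\delta\}\right)\le\delta .
\]
\item[(ii)] If $\tilde\rho=\rho$, $\tilde r=r$, and $\gamma=1-\Sigma(b)/\Sigma(\tilde b)>0$ for some nonzero $\Sigma\in\C$, then
\[
\liminf_{\epsilon\to0}\|S_{\epsilon,\tau}-\tilde S_{\epsilon,\tau}\|\ge c_0\gamma^2\qquad\text{for every }\tau>0 .
\]
Here $c_0>0$ depends only on $\max\rho$, $\max r$, and $\min r$.
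\item[(iii)] If \eqref{eqInv} fails, then $\liminf_{\tau\to\infty}\liminf_{\epsilon\to0}\|S_{\epsilon,\tau}-\tilde S_{\epsilon,\tau}\|>0$.
\end{enumerate}
\end{theorem}

The upper bounds come from two lemmas. The first shows that the flux of a slow function is slow as well.

\begin{lemma}\label{lemFlux}
Let $\epsilon_n\in(0,1]$, and let $u_n$ be real smooth functions with $\E(u_n)\le1$ and $\|Au_n\|\to0$, where $\E$ and $A$ are taken at $\epsilon_n$. Then $p_n=r^{-1}vu_n$ satisfies $\E(p_n)\to0$.
\end{lemma}

The second converts slow functions for one triple into slow functions for the other.

\begin{lemma}\label{lemTransfer}
For every $K_1>K(\T,\tilde\T)$ there are $\beta\in C^\infty(\M)$ and $C$ such that $Ju=u+\beta r^{-1}vu$ satisfies
\[
\tilde\E(Ju)\le K_1\E(u)+C\|Au\|^2,\qquad\|Ju-u\|^2\le C\E(u)
\]
for all smooth $u$ and all $\epsilon\in(0,1]$.
\end{lemma}

The lemmas are proved in Appendices~\ref{appFlux} and~\ref{appTransfer}. The upper bounds of the two theorems are deduced in Appendix~\ref{appUpper}, and the lower bounds are proved in Appendices~\ref{appPackets} and~\ref{appLower}.

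\begin{remark}
Equivalence identifies clusters of eigenfunctions whose eigenvalues have ratio close to one. It makes no claim about the individual members of a cluster. Likewise, the lower bounds may be realized by eigenfunctions whose index grows as $\zeta\to1$. Proposition~\ref{propT3} gives an example at fixed index.
\end{remark}

\section{Limits of invariance}\label{secInv}

\subsection{Compatible observation maps}

Compatible maps have the same $\rho$ and $r$, so only $\C$ can distinguish them. The next lemma is a dual form of known criteria for hyperbolicity in terms of bounded orbits or quadratic forms \cite{Se,Ma,Le}.

\begin{lemma}\label{lemAnosov}
The cone $\C$ is $\{0\}$ if and only if the flow is Anosov.
\end{lemma}

\begin{proof}
Fix a positive definite form $b$ on $N$. If the flow is Anosov, $N$ is the sum of a uniformly expanded and a uniformly contracted subbundle. Hence $b\circ\hat\Phi_T+b\circ\hat\Phi_{-T}\ge3b$ for large $T$. For $\Sigma\in\C$ this gives $2\Sigma(b)\ge3\Sigma(b)$, so $\Sigma=0$.

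For the converse we use two published results. A linear flow on a vector bundle over a compact chain recurrent base is hyperbolic if it has no nonzero bounded orbit \cite{Se}. A flow without fixed points on a closed manifold is Anosov if its action on $T\M/\R v$ is hyperbolic \cite{Do}. Our base flow is chain recurrent by Poincar\'e recurrence, and $N$ is dual to $T\M/\R v$. So if the flow is not Anosov, there is a nonzero orbit $\xi_t$ in $N$ that is bounded for $t\in\R$. Put
\[
\Sigma_T(q)=\int_{-T}^Tq(\xi_t)\,dt\Big/\int_{-T}^Tb(\xi_t)\,dt .
\]
Replacing $q$ by $q\circ\hat\Phi_s$ changes the numerator by two integrals over intervals of length $|s|$ near $\pm T$. These integrals are bounded, and they tend to zero if the denominator stays bounded. Every weak limit of $\Sigma_T$ as $T\to\infty$ therefore belongs to $\C$, and it takes the value $1$ on $b$.
\end{proof}

\begin{theorem}\label{thmAnosov}
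Let $m\ge3$, and let $F$ be an observation map.
\begin{enumerate}
\item[(i)] If the flow is Anosov, every observation map compatible with $F$ is equivalent to $F$.
\item[(ii)] Otherwise there are compatible, inequivalent maps whose metrics are arbitrarily $C^\infty$-close to $g$. There are also compatible maps with $K(\T,\tilde\T)$ arbitrarily large and
\[
\liminf_{\epsilon\to0}\|S_{\epsilon,\tau}-\tilde S_{\epsilon,\tau}\|\ge c_0/4\qquad\text{for every }\tau>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lemAnosov} and Theorem~\ref{thmS}. For (ii), take a nonzero $\Sigma\in\C$. Since $m-1\ge2$, there is a smooth field $Z$ of $g$-symmetric traceless endomorphisms of $v^\perp$ that is invertible at some point of the support of $\Sigma$. Let $g_s$ agree with $g$ on $\R v$, keep $v^\perp$ orthogonal to $v$, and equal $g(e^{sZ}\cdot,\cdot)$ on $v^\perp$. This changes neither $\|v\|_g$ nor $\vol_g$. If we identify $N$ with $v^\perp$ through $g$, the transverse form of $g_s$ is
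\begin{equation}\label{eqBs}
b_s(\xi)=b(e^{-sZ}\xi,\xi).
\end{equation}
Hence $b_s+b_{-s}\ge2b+s^2\,b\circ Z$, and $\Sigma(b\circ Z)>0$. For one choice of sign, $\Sigma(b_{\pm s})\ge(1+cs^2)\Sigma(b)$, with $c>0$ independent of $s$. Apply \eqref{eqK} and Theorem~\ref{thmS}(ii), first with $s$ small and then with $s$ large.
\end{proof}

When $\bar\nu$ is a multiple of $\mu$, both kernels have norm one and $c_0$ is an absolute constant. The lower bound is then the same for all non-Anosov flows, however close they are to being Anosov.

\subsection{Other local kernels}

One could try to avoid this obstruction by changing the formula for $b$, perhaps using curvature, derivatives of $v$, or the sampling density. This fails even among the metrics with $\bar\nu=\mu$. Call an assignment $g\mapsto\T[g]$ of triples to these metrics a \emph{local rule} if it has the following property. Whenever a diffeomorphism $\psi:U\to U'$ between open subsets of $\M$ preserves $v$ and $\mu$, and $\tilde g=\psi^*g$ on $U$, we have $b[\tilde g]=\psi^*b[g]$ on $U$. Formula \eqref{eqTriple} is one such rule. No continuity in $g$ is required.

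\begin{theorem}\label{thmLocal}
Suppose that $m\ge3$ and the flow is not Anosov. For every local rule and every metric $g$ with $\bar\nu=\mu$, the distortion $K(\T[g],\T[\tilde g])$ is unbounded as $\tilde g$ ranges over the metrics with $\bar\nu=\mu$.
\end{theorem}

\begin{proof}
Take a nonzero $\Sigma\in\C$. Near a point of its support, choose coordinates $(t,y^1,\dots,y^{m-1})$ with $v=\partial_t$ and $d\mu=dt\,dy$, and write elements of $N$ as $\eta\cdot dy$. Let $U$ be a neighborhood of the point that is relatively compact in the chart. After relabeling, $\Sigma_{11}(U)>0$. For large $n$ the shear
\[
\psi(t,y)=\left(t,\ y^1-n^{-1/2}\sin(ny^2+\theta),\ y^2,\dots,y^{m-1}\right)
\]
maps a neighborhood of $\bar U$ into a fixed compact part of the chart. It preserves $v$ and $\mu$.

Extend $\psi^*g$ from $U$ to $\M$ by a partition of unity. Then rescale it on the orthogonal complement of $v$ so that $\bar\nu=\mu$, which changes nothing on $U$. For the resulting metric $\tilde g$ we have, on $U$,
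\[
b[\tilde g](\eta)\ge c\left(\eta_2+n^{1/2}\cos(ny^2+\theta)\,\eta_1\right)^2\ge c\left(\tfrac n2\cos^2(ny^2+\theta)\,\eta_1^2-\eta_2^2\right),
\]
with $c>0$ independent of $n$. One of the phases $\theta=0,\pi/2$ gives $\Sigma(b[\tilde g])\ge c\,(n\Sigma_{11}(U)/4-\Sigma_{22}(U))$. Let $n\to\infty$.
\end{proof}

\subsection{Recalibration}

A weaker form of invariance allows the parameters to be tuned for each dataset. Replacing $1-\zeta$ by $c_1(1-\zeta)$ and multiplying $L$ by $c_2$, with constants $c_1,c_2>0$, replaces the triple $(\rho,r,b)$ by $(\rho,r/c_2,c_1c_2b)$. We call this a \emph{recalibration}.

\begin{theorem}\label{thmRecal}
Every two observation maps are equivalent after a recalibration of one of them if and only if the flow is uniquely ergodic and $\C$ is a single ray. In that case, the constants that match $\tilde F$ to $F$ are given by
\begin{equation}\label{eqCal}
c_2=\frac{\mu(\tilde r)}{\mu(r)},\qquad c_1c_2=\frac{\Sigma(b)}{\Sigma(\tilde b)},\qquad \Sigma\in\C\setminus\{0\}.
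\end{equation}
\end{theorem}

\begin{proof}
Sufficiency and \eqref{eqCal} follow from Theorem~\ref{thmS}, since $\mu(\rho)=\mu(\tilde\rho)=1$.

Conversely, every smooth positive $\rho$ with $\mu(\rho)=1$ comes from some observation map, and recalibration does not change $\rho$. Comparison with the case $\rho=1$ gives $\sigma(\rho)=1$ for all such $\rho$ and all $\sigma\in\mathcal P$. Thus $\mathcal P=\{\mu\}$. The flow then has no periodic orbit, so it is not Anosov, and $\C\ne\{0\}$.

If $m=2$, then $N$ is a line bundle with the invariant section $\iota_v\mu$, defined up to sign. This section identifies $\C$ with the cone of finite invariant measures, which is a ray.

If $m\ge3$, take nonzero $\Sigma_1,\Sigma_2\in\C$. By \eqref{eqInv}, the ratio $c=\Sigma_1(b)/\Sigma_2(b)$ is the same for all observation maps. So $\Sigma_1-c\Sigma_2$ annihilates the forms \eqref{eqBs} for every symmetric traceless $Z$. Differentiating in $s$ shows that it annihilates $b(Z\cdot,\cdot)$ and $b(Z^2\cdot,\cdot)$. Subtracting the traceless part of $Z^2$ and polarizing, we find that it annihilates $\tr(Z_1Z_2)\,b$. By a partition of unity, the forms $b(Z\cdot,\cdot)$ and $\tr(Z_1Z_2)\,b$ span all smooth quadratic forms on $N$. Hence $\Sigma_1=c\Sigma_2$.
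\end{proof}

\section{Flows on tori and homogeneous spaces}\label{secEx}

\subsection{The 2-torus}

The flows in the torus experiments of \cite{G} are products of two circle flows with an irrational ratio of periods. They are smoothly conjugate to irrational linear flows, so Theorem~\ref{thmRecal} applies, with $\Sigma(q)=\int q(\iota_v\mu)\,d\mu$. In the metric $g/\|v\|_g^2$, the volume is $\bar\nu$ and $v$ has unit length. It follows that $b(\iota_v\mu)=r/\bar\nu(\M)^2$, and \eqref{eqCal} becomes
\[
(1-\tilde\zeta)\,I(\tilde F)^2=(1-\zeta)\,I(F)^2,\qquad I(F)=\int_\M\frac{d\mu}{d\bar\nu}\,d\mu .
\]
Thus an arbitrary smooth deformation of the data acts on the slow eigenfunctions as this change of $\zeta$, in the sense of Theorem~\ref{thmS}(i). This is a precise asymptotic form of the robustness observed in \cite{G}.

\subsection{Horocycle flows and nilflows}

Suppose that the flow is uniquely ergodic, and that in some global frame of $N$ it acts by $e^{tQ}$, where $Q$ is a single nilpotent Jordan block. For $\Sigma\in\C$, the positive semidefinite matrix $\Sigma(\M)$ is fixed by $X\mapsto e^{tQ}Xe^{tQ^T}$. Its range therefore consists of vectors with bounded orbits, which form the line $\ker Q=\R e$. Hence $\Sigma=\sigma\,e\otimes e$ for an invariant measure $\sigma$, and $\C$ is a ray.

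This applies to the horocycle flow of a compact hyperbolic surface, which is uniquely ergodic \cite{Fu}. Since this flow is mixing, the agreement after recalibration does not come from Koopman eigenfunctions. It also applies to a nilflow in each dimension $m\ge3$. Take the Lie algebra with basis $E_0,\dots,E_{m-1}$ and nonzero brackets $[E_0,E_i]=E_{i+1}$ for $1\le i\le m-2$. Choose a lattice for this rational structure, and let $v=E_0+\alpha E_1$ with $\alpha$ irrational. This flow is uniquely ergodic \cite{AGH}. In both examples $\operatorname{ad}v$ acts on the Lie algebra modulo $\R v$ as a single nilpotent Jordan block.

\subsection{The 3-torus}

Let $\alpha>1$ be the real root of $X^3-X-1$, and let $\omega$ be a complex root, so that $\alpha|\omega|^2=1$. On $\R^3/\mathbb Z^3$ take $v=(1,\alpha,\alpha^2)$, and put $z=(1,\omega,\omega^2)$. For $\Lambda\ge1$, let $g_\Lambda$ be the flat metric with orthonormal frame $v$, $\Lambda^{1/2}\re z$, $\Lambda^{-1/2}\im z$. These metrics all have the same $\bar\nu$.

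\begin{proposition}\label{propT3}
For every $\ell$ there are $\Lambda$ and a sequence $\zeta_n\to1$ with the following property. The first nontrivial eigenspace for $(g_\Lambda,\zeta_n)$ is orthogonal to the eigenfunctions $\phi_1,\dots,\phi_\ell$ for $(g_1,\zeta)$, for every $\zeta\in[0,1)$.
\end{proposition}

\begin{proof}
The mode $e^{2\pi ik\cdot x}$, $k\in\mathbb Z^3$, has eigenvalue $4\pi^2q_{\Lambda,\epsilon}(k)$, where
\[
q_{\Lambda,\epsilon}(k)=(k\cdot v)^2+\epsilon\left[\Lambda(\re k\cdot z)^2+\Lambda^{-1}(\im k\cdot z)^2\right].
\]
Multiplication by the unit $\alpha^{-1}$ of $\mathbb Z[\alpha]$ is an automorphism $U$ of $\mathbb Z^3$ with $Uk\cdot v=k\cdot v/\alpha$ and $Uk\cdot z=k\cdot z/\omega$. It preserves $\mathcal N(k)=|k\cdot v|\,|k\cdot z|^2$.

Since $q_{1,\epsilon/\alpha^3}(Uk)=\alpha^{-2}q_{1,\epsilon}(k)$, the eigenvalue $\lambda_\ell$ for $g_1$ is $O(\epsilon^{2/3})$. On the other hand, $q_{1,\epsilon}(k)\ge\epsilon^{2/3}\mathcal N(k)^{2/3}$. So there is $C_\ell$, independent of $\epsilon$, such that $\phi_1,\dots,\phi_\ell$ contain only modes with $\mathcal N(k)\le C_\ell$. Fix a primitive vector $k_*$ with $\mathcal N(k_*)>C_\ell$.

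The cubic field $\mathbb Q(\omega)$ meets $\R$ only in $\mathbb Q$. No positive power of $\omega$ is rational, since it would equal the same power of $\alpha$. The numbers $e_n=(|\omega|/\omega)^n$ are therefore dense in the unit circle. Pass to a subsequence on which $e_n\to e$, where $e\,k_*\cdot z$ is purely imaginary. With $\epsilon_n=\Lambda\alpha^{-3n}$, we have convergence of quadratic forms,
\[
\alpha^{2n}q_{\Lambda,\epsilon_n}(U^nk)\longrightarrow q_\infty(k)=(k\cdot v)^2+\Lambda^2(\re e\,k\cdot z)^2+(\im e\,k\cdot z)^2 .
\]
Here $q_\infty\ge q_{1,1}$, with equality at $k_*$. Only finitely many $k$ satisfy $q_{1,1}(k)\le q_{1,1}(k_*)$. Moreover, $\re e\,k\cdot z=0$ only if $k\cdot z/k_*\cdot z$ is real, that is, only if $k\in\mathbb Zk_*$. Hence, for large $\Lambda$, the vectors $\pm k_*$ are the only minimizers of $q_\infty$ on $\mathbb Z^3\setminus\{0\}$. For large $n$ in the subsequence, the first eigenspace for $(g_\Lambda,1-\epsilon_n)$ is then spanned by the modes $\pm U^nk_*$. These have $\mathcal N>C_\ell$.
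\end{proof}

\section{Conclusions}\label{secConc}

For the volume-preserving flows considered here, the resolvent kernels on long time scales retain exactly the averages \eqref{eqInv} of the observation map. In dimension at least three, the invariance of the limit operator in \cite{G} extends to these kernels for Anosov flows and for no others. A disjoint class of flows, which contains the torus examples of \cite{G}, becomes independent of the observation map after recalibration.

We have not addressed convergence rates, finite samples, or dissipative flows. Theorem~\ref{thmLocal} also leaves room for nonlocal constructions, and for transverse coefficients that vary with $\zeta$. For a fixed triple, Theorem~\ref{thmS} specifies what such a construction has to achieve: it must make the averages \eqref{eqInv} independent of the observation map.

\appendix
\section{Technical results}

The operator $v$ is skew-symmetric on $L^2(\mu)$. In flow box coordinates both $v$ and $Y$ equal $\partial_t$. Integrating $v[q(du,dw)]$ over $\M$ therefore gives, for every smooth quadratic form $q$ on $T^*\M$,
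\begin{equation}\label{eqParts}
\int\left[(Yq)(du,dw)+q(dvu,dw)+q(du,dvw)\right]d\mu=0 .
\end{equation}
By \eqref{eqComp} and the Poincar\'e inequality, $\epsilon\|u\|^2\le C\E(u)$ for $u$ of mean zero. Since $\E(u)\le\|Au\|\|u\|$, it follows that
\begin{equation}\label{eqPoinc}
\epsilon\,\E(u)\le C\|Au\|^2\qquad\text{for all smooth }u .
\end{equation}

\subsection{Proof of Lemma~\ref{lemFlux}}\label{appFlux}

We omit the index $n$ and assume that $u$ has mean zero. We may pass to subsequences, since it suffices to show that every subsequence has a further one along which $\E(p)\to0$.

\emph{Step 1: an energy identity.} We have
\begin{equation}\label{eqSystem}
vu=rp,\qquad vp=\epsilon Bu-Au .
\end{equation}
Pair the second equation with $vp$, and use \eqref{eqParts} with $q=b$ and $w=p$. This gives
\begin{equation}\label{eqEnergy}
\|vp\|^2+\epsilon\int r\,b(dp)\,d\mu=-\langle Au,vp\rangle-\epsilon\int p\,b(dr,dp)\,d\mu-\epsilon\int(Yb)(du,dp)\,d\mu .
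\end{equation}
The left side is comparable to $\E(p)$. By \eqref{eqComp} and the Cauchy--Schwarz inequality,
\[
\E(p)\le C\left(\|Au\|^2+\E(u)\right).
\]
If $\epsilon$ stays bounded below, the conclusion now follows from \eqref{eqPoinc}. So assume that $\hbar=\epsilon^{1/2}\to0$. Since $\|p\|$ and $\E(p)$ are bounded, the first two terms on the right of \eqref{eqEnergy} tend to zero. It remains to treat the third.

Let $P=-vr^{-1}v+B$. This is a fixed nonnegative elliptic operator, and $\hbar^2Pu=Au+(1-\epsilon)vp$. Thus
\begin{equation}\label{eqP}
\langle\hbar^2Pu,u\rangle\le1,\qquad\|\hbar^2Pu\|\le C,\qquad\|u\|\le C/\hbar .
\end{equation}

\emph{Step 2: semiclassical measures.} Let $\Omega$ be $T^*\M$ without its zero section, and let $\Op$ be a semiclassical quantization. We use the symbol calculus, the sharp G\aa rding inequality, and the functional calculus for $\hbar^2P$; see \cite{Z}. For $\psi\in C_c^\infty(\Omega)$ there is $\chi\in C_c^\infty(0,\infty)$ with
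\[
\Op(\psi)=\chi(\hbar^2P)\Op(\psi)\chi(\hbar^2P)+O(\hbar^\infty).
\]
The same holds for the $O(\hbar)$ remainders below, which are microlocalized in the support of $\psi$. By \eqref{eqP}, $\chi(\hbar^2P)u$ is bounded in $L^2$, and the $O(\hbar^\infty)$ terms are negligible. The usual construction of defect measures therefore applies on $\Omega$, although $\|u\|$ need not be bounded.

Along a subsequence, we obtain real Radon measures on $\Omega$ such that, for real $\psi\in C_c^\infty(\Omega)$,
\[
\langle\Op(\psi)u,u\rangle\to\mathfrak a(\psi),\qquad\re\langle\Op(\psi)u,p\rangle\to\mathfrak j(\psi),\qquad\langle\Op(\psi)p,p\rangle\to\mathfrak c(\psi).
\]
They form a positive semidefinite $2\times2$ matrix of measures. Hence $|\mathfrak j|(E)^2\le\mathfrak a(E)\mathfrak c(E)$ for every relatively compact Borel set $E$. The measure $\mathfrak c$ is finite, and $\int|\xi|^2\,d\mathfrak a<\infty$ by \eqref{eqP}. Since $\|\hbar vu\|\to0$, the measure $\mathfrak a$ is carried by $N$.

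We have $[v,\Op(\psi)]=\Op(Y\psi)+O(\hbar)$, and $\hbar^2B$ has principal symbol $b$. Skew-symmetry of $v$ and \eqref{eqSystem} give
\[
-\mathfrak a(Y\psi)=2\,\mathfrak j(r\psi),\qquad-\mathfrak j(Y\psi)=\mathfrak e(\psi),\qquad\text{where }\mathfrak e=b\,\mathfrak a+r\,\mathfrak c\ge0 .
\]
Writing $\psi_s=\psi\circ\hat\Phi_s$ and integrating in $s$, we obtain
\begin{equation}\label{eqTransport}
\mathfrak a(\psi-\psi_1)=2\int_0^1\mathfrak j(r\psi_s)\,ds,\qquad\mathfrak j(\psi-\psi_1)=\int_0^1\mathfrak e(\psi_s)\,ds .
\end{equation}
These are identities between Radon measures, so they hold for all bounded Borel functions $\psi$ with compact support in $\Omega$.

\emph{Step 3: quadratic growth.} Fix a compact set $W\subset\Omega$. Put $W_T=\bigcup_{|s|\le T}\hat\Phi_sW$ and $a(T)=\mathfrak a(W_T)$. Since $|\xi|\ge ce^{-CT}$ on $W_T$, the function $a(T)$ grows at most exponentially. We claim that $a(T)=O(T^2)$.

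Let $d_+(\xi)=\inf\{s\ge0:\hat\Phi_{-s}\xi\in W\}$, and let $\psi=\max\{0,1-d_+/T\}$ with $T\ge1$. Outside $W_1$ we have $d_+\circ\hat\Phi_1=d_++1$. Hence
\[
\psi-\psi_1\ge T^{-1}\mathbf 1_{\{d_+\le T-1\}}-2\cdot\mathbf 1_{W_1}.
\]
For $0\le s\le1$, the function $\psi_s$ is supported in $W_T$. The first identity in \eqref{eqTransport} now gives
\[
\mathfrak a(\{d_+\le T-1\})\le2Ta(1)+CT\,|\mathfrak j|(W_T)\le CT\left(1+a(T)^{1/2}\right).
\]
Adding the same estimate for the reversed flow yields $a(T-1)\le CT(1+a(T)^{1/2})$. Thus the numbers $x_j=\max\{1,a(j)/j^2\}$, $j\ge1$, satisfy $x_j\le C_1x_{j+1}^{1/2}$ for some $C_1\ge1$. Iteration gives $x_j\le C_1^2\,(x_{j+k})^{2^{-k}}$. Letting $k\to\infty$ and using the exponential bound, we get $x_j\le C_1^2$, as claimed.

\emph{Step 4: vanishing of $\mathfrak a$.} Let $d(\xi)=\inf\{|s|:\hat\Phi_s\xi\in W\}$, and take
\[
\psi=\min\left\{1,\ \max\{0,\,2-d/T\}\right\},\qquad T\ge1 .
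\]
Then $\psi_s=1$ on $W$ for $0\le s\le1$. Also $|\psi-\psi_1|\le1/T$, and this difference vanishes outside $W_{2T+1}\setminus W_{T-1}$. The second identity in \eqref{eqTransport} gives
\[
\mathfrak e(W)\le T^{-1}a(2T+1)^{1/2}\,\mathfrak c(W_{2T+1}\setminus W_{T-1})^{1/2}.
\]
The right side tends to zero as $T\to\infty$, by Step 3 and the finiteness of $\mathfrak c$. So $\mathfrak e=0$. Since $\mathfrak a$ is carried by $N\cap\Omega$, where $b>0$, we conclude that $\mathfrak a=0$. In particular,
\begin{equation}\label{eqNoMass}
\|\chi(\hbar^2P)u\|\to0\qquad\text{for every }\chi\in C_c^\infty(0,\infty).
\end{equation}

\emph{Step 5: conclusion.} Fix $\delta>0$, and split $u=u_-+u_+$ according to whether the eigenvalues of $\hbar^2P$ lie in $[0,\delta]$ or in $(\delta,\infty)$. Eigenvalues in $(\delta,R]$ contribute $o(1)$ to $\langle\hbar^2Pu_+,u_+\rangle$, by \eqref{eqNoMass}. Those above $R$ contribute at most $C/R$, by \eqref{eqP}. Hence $\hbar\|du_+\|\to0$. Since $\hbar\|dp\|$ is bounded, $u_+$ contributes $o(1)$ to the last term of \eqref{eqEnergy}. For $u_-$, which has mean zero, integration by parts and the elliptic estimate for $P$ give
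\[
\left|\epsilon\int(Yb)(du_-,dp)\,d\mu\right|\le C\|\hbar^2Pu_-\|\,\|p\|\le C\delta^{1/2}.
\]
As $\delta$ is arbitrary, the right side of \eqref{eqEnergy} tends to zero. \qed

\subsection{Proof of Lemma~\ref{lemTransfer}}\label{appTransfer}

We recall a standard fact about a smooth vector field $X$ on $\M$ with flow $\Psi_s$. The time average of a smooth function $\psi$ satisfies
\begin{equation}\label{eqAverage}
\frac1T\int_0^T\psi\circ\Psi_s\,ds=\psi+X\beta,\qquad\beta=\int_0^T(1-s/T)\,\psi\circ\Psi_s\,ds .
\end{equation}
For large $T$, all its values lie in any prescribed neighborhood of the set of integrals of $\psi$ against $\Psi_s$-invariant probability measures. Indeed, weak limits of averages over long orbit segments are invariant.

Choose $K_0$ with $K(\T,\tilde\T)<K_0<K_1$. Apply \eqref{eqAverage} to $X=v/\tilde r$ and $\psi=r/\tilde r$. The invariant probability measures of $X$ are $\tilde r\sigma/\sigma(\tilde r)$ with $\sigma\in\mathcal P$. We obtain smooth functions $\beta$ and $\theta$ with
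\begin{equation}\label{eqCorrector}
r+v\beta=\tilde r\theta,\qquad0<\theta\le K_0 .
\end{equation}
The bound on $\|Ju-u\|$ is immediate. It suffices to prove the other bound for real $u$. If it fails for every $C$, there are $\epsilon_n$ and $u_n$ with
\[
\E(u_n)+n\|Au_n\|^2=1,\qquad\tilde\E(Ju_n)>K_1 .
\]
We again omit $n$, and put $p=r^{-1}vu$. By Lemma~\ref{lemFlux} and \eqref{eqPoinc},
\begin{equation}\label{eqSmall}
\|vp\|^2+\epsilon\|dp\|^2+\epsilon\|p\|^2\to0 .
\end{equation}

Along a subsequence, $p^2\mu$ converges weakly to a finite measure $\sigma$. It is invariant, because $\int(v\psi)p^2\,d\mu=-2\int\psi\,p\,vp\,d\mu\to0$ for smooth $\psi$. We may also assume that $\Sigma(q)=\lim\epsilon\int q(du)\,d\mu$ exists for every continuous quadratic form $q$ on $T^*\M$. This limit depends only on $q|_N$, because $\epsilon\|vu\|^2\to0$. For smooth $q$, \eqref{eqParts} and \eqref{eqSmall} give
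\[
\Sigma(Yq)=-2\lim\epsilon\int q(du,d(rp))\,d\mu=0 .
\]
Thus $\Sigma\in\C$, and $\sigma(r)+\Sigma(b)=\lim\E(u)\le1$.

By \eqref{eqCorrector} and \eqref{eqSmall}, both $vJu-\tilde r\theta p$ and $\epsilon^{1/2}(dJu-du)$ tend to zero in $L^2$. Since $\sigma(v\beta)=0$, we find
\[
\lim\tilde\E(Ju)=\sigma(\tilde r\theta^2)+\Sigma(\tilde b)\le K_0\,\sigma(\tilde r\theta)+K_0\,\Sigma(b)=K_0\left(\sigma(r)+\Sigma(b)\right)\le K_0 .
\]
This contradicts $\tilde\E(Ju)>K_1$. \qed

\subsection{Proofs of the upper bounds}\label{appUpper}

\emph{Theorem~\ref{thmK}(i).} Apply Lemma~\ref{lemTransfer} with a constant $K_0\in(K,K_1)$. For smooth $f$ of mean zero, let $u=A^{-1}f$, so that $\E(u)=\langle f,u\rangle=\G_\epsilon(f)$. Insert $Ju/K_0$ in the variational formula \eqref{eqGreen} for the second triple. This gives
\[
\tilde\G_\epsilon(f)\ge K_0^{-1}\G_\epsilon(f)-C\|f\|\,\G_\epsilon(f)^{1/2}-C\|f\|^2\ge K_1^{-1}\G_\epsilon(f)-C'\|f\|^2 .
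\]
The inequality extends to $L^2$ by density.

\medskip\noindent
\emph{Theorem~\ref{thmS}(i).} Fix $\delta\in(0,1)$. Below, $C$ is independent of $\delta$, and $C_\delta$ may depend on it. Apply \eqref{eqAverage} to $X=v$ and $\psi=\tilde\rho-\rho$, and integrate by parts. This gives
\begin{equation}\label{eqMass}
|\langle(\tilde\rho-\rho)u_1,u_2\rangle|\le\delta\|u_1\|\|u_2\|+C_\delta\left(\|vu_1\|\|u_2\|+\|u_1\|\|vu_2\|\right).
\end{equation}
Since $K(\T,\tilde\T)=1$, we can take $J$ from Lemma~\ref{lemTransfer} with $K_1=1+\delta$.

Let $f$ be smooth with $\|f\|=1$, let $\tau\ge1$, and put $u=Sf$. Then $\langle\rho u,u\rangle+\tau^2\E(u)=\langle f,u\rangle$ and $\tau^2Au=f-\rho u$. So $\|u\|$, $\tau^2\E(u)$, and $\tau^2\|Au\|$ are bounded uniformly in $\epsilon$ and $\tau$. By Lemma~\ref{lemTransfer} and \eqref{eqMass},
\[
\langle\tilde Sf,f\rangle\ge2\re\langle f,Ju\rangle-\langle\tilde\rho Ju,Ju\rangle-\tau^2\tilde\E(Ju)\ge\langle Sf,f\rangle-C\delta-C_\delta/\tau .
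\]
The same holds with the triples exchanged. Since $S-\tilde S$ is self-adjoint, the triples are equivalent.

Next let $\lambda_k\le1$, and let $u\in\operatorname{span}\{\phi_0,\dots,\phi_k\}$ with $\langle\rho u,u\rangle=1$. Then $\E(u)\le\lambda_k$ and $\|Au\|\le C\lambda_k$. Therefore
\[
\tilde\E(Ju)\le(1+\delta+C_\delta\lambda_k)\lambda_k,\qquad\langle\tilde\rho Ju,Ju\rangle\ge1-C\delta-C_\delta\lambda_k^{1/2}.
\]
The min--max principle gives $\tilde\lambda_k\le(1+o(1))\lambda_k$ as $\lambda_k\to0$, uniformly in $\epsilon$ and $k$. In particular $\tilde\lambda_k\to0$, and the reverse inequality follows by symmetry.

Finally, take $\tau=\lambda_k^{-1/2}$, so that $S\rho\phi_k=\phi_k/2$. Applying \eqref{eqMass} to $\phi_k$ and $Sf$ shows that $\|S(\tilde\rho-\rho)\phi_k\|\to0$. Together with equivalence, this gives $\|\tilde S\tilde\rho\phi_k-\phi_k/2\|\to0$ as $\lambda_k\to0$. The operator $\tilde S\tilde\rho=(1+\tilde L/\lambda_k)^{-1}$ is self-adjoint on $L^2(\tilde\rho\mu)$. Expanding $\phi_k$ in its eigenfunctions $\tilde\phi_j$ proves the last assertion. \qed

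\subsection{Wave packets along orbits}\label{appPackets}

For $\xi\in N$, possibly zero, regard $\rho$, $r$, and $b$ as functions of $t$ along the orbit $\hat\Phi_t\xi$. Set
\[
Hw=-\partial_t(r^{-1}\partial_tw)+b\,w .
\]
This is a weighted version of the operator-valued symbol in \cite{K10}. Define $\tilde H$ in the same way from the second triple.

\begin{lemma}\label{lemPacket}
Given $\xi\in N$ and finitely many $w_i\in C_c^\infty(\R)$, there are complex functions $u_i\in C^\infty(\M)$, depending on $\epsilon$, with the following property. As $\epsilon\to0$, all inner products among the functions $u_i,\rho u_i,\tilde\rho u_i,Au_i,\tilde Au_i$ converge to the corresponding $L^2(dt)$ inner products among $w_i,\rho w_i,\tilde\rho w_i,Hw_i,\tilde Hw_i$.
\end{lemma}

\begin{proof}
Suppose first that the base point of $\xi$ is not periodic. The relevant orbit segment then has a flow box with coordinates $(t,y)$, in which the orbit is $y=0$ and $v=\partial_t$. In these coordinates $d\mu=j(y)\,dt\,dy$, and $\hat\Phi_t\xi=\eta\cdot dy$ with $\eta$ constant. Choose a real bump function $\chi_0$ with $j(0)\int\chi_0^2=1$. With $\hbar=\epsilon^{1/2}$, put
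\[
I_\epsilon w=w(t)\,e^{i\eta\cdot y/\hbar}\,\hbar^{-(m-1)/4}\chi_0(\hbar^{-1/2}y),\qquad u_i=I_\epsilon w_i .
\]
The map $I_\epsilon$ asymptotically preserves inner products. Freezing a smooth coefficient at $y=0$ costs $O(\hbar^{1/2})$ in $L^2$. In $\hbar^2BI_\epsilon w$, every term is $O(\hbar^{1/2})$ except the one in which both derivatives fall on the exponential. Thus $AI_\epsilon w=I_\epsilon Hw+O(\hbar^{1/2})$, and likewise for $\tilde A$, $\rho$, and $\tilde\rho$.

Nonperiodic points are dense, because there is a dense orbit and $m\ge2$. The limiting inner products depend continuously on $\xi$, so a diagonal argument covers the periodic case.
\end{proof}

Take $\xi=0$ and $k+1$ long bump functions with disjoint supports. The lemma and the min--max principle then show that $\lambda_k\to0$ as $\epsilon\to0$.

The next lemma finds an orbit that detects a given element of $\C$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\int\chi^2=1$, and put $\chi_T(s)=\chi(s/T)$. Along an orbit, use the variable $s=\int_0^t\tilde r\,dt$, and set $V=b/\tilde r$ and $\tilde V=\tilde b/\tilde r$. Then $\tilde H=\tilde r(-\partial_s^2+\tilde V)$.

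\begin{lemma}\label{lemOrbit}
Suppose that $\Sigma\in\C$, $\kappa>0$, and $\Sigma(\tilde b-\kappa b)=\gamma\,\Sigma(\tilde b)>0$. For every $T>0$ there is a nonzero $\xi\in N$ along whose orbit
\begin{equation}\label{eqOrbit}
\int\chi_T^2\,(\tilde V-\kappa V)\,ds\ge\frac\gamma2\int_{-T}^T\tilde V\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Both sides are quadratic forms in $\xi$. The functional $q\mapsto\Sigma(\tilde rq)$ is invariant under the flow of $Y/\tilde r$, whose time variable is $s$. It assigns the value $T\gamma\,\Sigma(\tilde b)$ to each side. Their difference therefore cannot be negative definite.
\end{proof}

By scaling $\xi$, we can give $\int_{-T}^T\tilde V\,ds$ any positive value.

\subsection{Proofs of the lower bounds}\label{appLower}

We first construct test functions for an ergodic $\sigma\in\mathcal P$. Take $\xi=0$ at a point where the forward and backward time averages of $\rho,\tilde\rho,r,\tilde r$ converge to their $\sigma$-integrals. For a nonzero real $\varphi\in C_c^\infty(\R)$, put
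\begin{equation}\label{eqTests}
w(t)=\varphi\left(\frac1{\sigma(r)T}\int_0^tr\right),\qquad\tilde w(t)=\varphi\left(\frac1{\sigma(\tilde r)T}\int_0^t\tilde r\right).
\end{equation}
As $T\to\infty$, both arguments equal $t/T+o(1)$, uniformly for $|t|\le CT$. In the variable $t/T$, the four coefficients converge weakly to their $\sigma$-integrals. Moreover, $r^{-1}\partial_tw=\varphi'(\cdot)/(\sigma(r)T)$, and similarly for $\tilde w$. With $m_0=\int\varphi^2$ and $m_1=\int(\varphi')^2$, it follows that
\begin{equation}\label{eqAsym}
\begin{gathered}
\int wHw\,dt\sim\int\tilde wHw\,dt\sim\frac{m_1}{\sigma(r)T},\qquad
\int\tilde w\tilde H\tilde w\,dt\sim\int w\tilde H\tilde w\,dt\sim\frac{m_1}{\sigma(\tilde r)T},\\
\int\rho\,w\tilde w\,dt\sim\sigma(\rho)m_0T,\qquad\int\tilde\rho\,w\tilde w\,dt\sim\sigma(\tilde\rho)m_0T,\\
\int\left(|Hw|^2+|\tilde H\tilde w|^2\right)dt=O(T^{-3}).
\end{gathered}
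\end{equation}
Below, $u$ and $\tilde u$ are the packets that Lemma~\ref{lemPacket} associates with $w$ and $\tilde w$. We always let $\epsilon\to0$ at fixed $T$.

\medskip\noindent
\emph{Theorem~\ref{thmK}(ii).} The function $f=\tilde A\tilde u$ has mean zero. It satisfies $\tilde\G_\epsilon(f)=\tilde\E(\tilde u)$ and $\G_\epsilon(f)\ge|\langle f,u\rangle|^2/\E(u)$. By Lemma~\ref{lemPacket}, it suffices to find $\xi,w,\tilde w$, depending on $T$, such that
\begin{equation}\label{eqGoal}
\liminf_{T\to\infty}\frac{\left(\int w\tilde H\tilde w\,dt\right)^2}{\int wHw\,dt\,\int\tilde w\tilde H\tilde w\,dt}>K_1,\qquad
\lim_{T\to\infty}\frac{\int|\tilde H\tilde w|^2\,dt}{\int\tilde w\tilde H\tilde w\,dt}=0 .
\end{equation}
If $\sigma(r)>K_1\sigma(\tilde r)$ for some $\sigma\in\mathcal P$, the same holds for an ergodic $\sigma$. Then \eqref{eqGoal} follows from \eqref{eqAsym}.

Otherwise there are $\Sigma\in\C$ and $\kappa>K_1$ with $\Sigma(\tilde b)>\kappa\Sigma(b)$. Take $\xi$ from Lemma~\ref{lemOrbit}, scaled so that $\int_{-T}^T\tilde V\,ds=T^{-1/2}$, and let $w=\tilde w=\chi_T(s)$. By \eqref{eqOrbit},
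\[
\int w\tilde Hw\,dt\ge\frac\gamma2\,T^{-1/2},\qquad\int wHw\,dt\le\kappa^{-1}\int w\tilde Hw\,dt+O(T^{-1}).
\]
Since $\tilde b$ is positive definite on $N$, we have $|\partial_s\tilde V|\le C\tilde V$. Hence $\tilde V\le CT^{-1/2}$ on $[-T,T]$ for $T\ge1$, and $\int|\tilde Hw|^2\,dt=O(T^{-1})$. This proves \eqref{eqGoal}.

\medskip\noindent
\emph{Theorem~\ref{thmS}(ii).} Apply Lemma~\ref{lemOrbit} with $\kappa=1$ and $T=\tau$. Scale $\xi$ so that $T\int_{-T}^T\tilde V\,ds=\theta$, where $\theta=\gamma/12<1/12$. Let $y$ solve $\partial_s^2y=\tilde Vy$ with $y(0)=1$ and $\partial_sy(0)=0$, and let $y_*$ be its maximum on $[-T,T]$. On this interval $y\ge1$ and $|\partial_sy|\le\theta y_*/T$. So $y_*\le1+\theta y_*$, which implies $y_*^2\le1+3\theta$.

Put $w=\chi_Ty$. By \eqref{eqOrbit}, $\int\chi_T^2V\,ds\le\theta/T$, and
\[
\int(\tilde V-V)w^2\,ds\ge\int\chi_T^2(\tilde V-V)\,ds-3\theta\int\chi_T^2V\,ds\ge\left(\frac\gamma2-3\theta\right)\frac\theta T=\frac{\gamma^2}{48\,T}.
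\]
Also $\tilde Hw=-r\,(y\,\partial_s^2\chi_T+2\,\partial_sy\,\partial_s\chi_T)=O(T^{-2})$. Hence $\int|(\rho+T^2\tilde H)w|^2\,dt\le C_0T$, where $C_0$ depends only on $\max\rho$, $\max r$, and $\min r$.

Let $f=\tilde S^{-1}u$. Then $\langle\tilde Sf,f\rangle=\langle f,u\rangle$ and $\langle Sf,f\rangle\ge2\langle f,u\rangle-\langle S^{-1}u,u\rangle$. Subtracting,
\[
\langle(S-\tilde S)f,f\rangle\ge T^2\left(\tilde\E(u)-\E(u)\right).
\]
As $\epsilon\to0$, the right side tends to a limit of at least $T\gamma^2/48$, and $\|f\|^2$ tends to a limit of at most $C_0T$. The assertion follows with $c_0=1/(48C_0)$.

\medskip\noindent
\emph{Theorem~\ref{thmS}(iii).} Suppose that one of the first two conditions in \eqref{eqInv} fails. It then fails for an ergodic $\sigma$. Use \eqref{eqTests} with $T=\tau$ in the identity
\[
\langle(S-\tilde S)S^{-1}u,\tilde S^{-1}\tilde u\rangle=\langle u,\tilde S^{-1}\tilde u\rangle-\langle S^{-1}u,\tilde u\rangle .
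\]
By \eqref{eqAsym}, the limit of the right side as $\epsilon\to0$ is
\[
\tau\left[\left(\sigma(\tilde\rho)-\sigma(\rho)\right)m_0+\left(\frac1{\sigma(\tilde r)}-\frac1{\sigma(r)}\right)m_1+o(1)\right],\qquad\tau\to\infty .
\]
The limit of $\|S^{-1}u\|\,\|\tilde S^{-1}\tilde u\|$ is $O(\tau)$. Dilating $\varphi$ changes $m_1/m_0$, so we can make the leading term in the bracket nonzero. This gives the assertion.

If only the third condition fails, part (i) shows that $\tilde\T$ is equivalent to $(\rho,r,\tilde b)$. Apply part (ii) to $(\rho,r,b)$ and $(\rho,r,\tilde b)$, exchanging them if necessary, and use the triangle inequality. \qed

\end{document}
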